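\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\renewcommand{\H}{{\mathbb H}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\MM}{{\mathbf M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\title{A Sharp Stability Threshold for Fast Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\it phase retrieval} a real or complex signal $x$ of dimension $d$ is observed
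through the intensities $|f_n^*x|^2$ of its frame coefficients. We ask when stability
of the frame, with no randomness or structure assumed, is enough for fast
reconstruction. Stability is measured by the condition number $\kappa$, the ratio of
the upper and lower Lipschitz constants of $x\mapsto(|f_n^*x|)_n$. The answer changes at
$\kappa_*=(1-\sqrt{2/\pi})^{-1/2}\approx2.224$ in the real case and at
$\kappa_*=(1-\sqrt{\pi}/2)^{-1/2}\approx2.965$ in the complex case.
Fix $\kappa<\kappa_*$. For every frame with condition number at most $\kappa$,
PhaseLift recovers every signal stably, and a randomized algorithm reaches relative
error $\ep$ from exact data with $O(\log^2d+\log(1/\ep))$ multiplications by the frame
matrix and its adjoint. Fix instead $\kappa>\kappa_*$ and let $d$ be large. Then
PhaseLift fails for some frames of $O(d)$ vectors with condition number at most
$\kappa$. Moreover, an algorithm that accesses such frames only through multiplications
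needs $\Omega(d)$ of them in the worst case, even to find a vector correlated with the
signal from exact data. This lower bound counts multiplications and uses no
complexity-theoretic assumption.
\end{abstract}

\section{Introduction}

A diffraction experiment records the modulus of the Fourier transform of an object and
loses its phase. Rebuilding the object from this record is the classical {\em phase
retrieval} problem. Its finite dimensional version replaces the Fourier transform by a
frame, and it is this version that we study.

Let $\H=\R$ or $\H=\C$, let $d\ge2$, and let $\F=\{f_n\}_{n=1}^N$ be a frame in $\H^d$
with frame matrix $F=[f_1,\dots,f_N]$. A signal $x\in\H^d$ is observed through the
vector of magnitudes $|F^*x|$, or equivalently through the intensities $\MM(xx^*)$, where
\begin{equation}\label{1.1}
   \MM(X)=[f_1^*Xf_1,\dots,f_N^*Xf_N]^T .
\end{equation}
Errors are measured by $\dist(x,y)=\min_{c\in\H,\,|c|=1}\|x-cy\|$. Let $L$ and $U$ be
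the best constants in
\begin{equation}\label{1.2}
   L\,\dist(x,y)\le\bigl\||F^*x|-|F^*y|\bigr\|\le U\,\dist(x,y),\qquad x,y\in\H^d .
\end{equation}
Then $U=\|F\|$, and $L>0$ exactly when $\F$ is phase retrievable
\cite{BCMN,BW,CCD}. The ratio $U/L$ is the {\em condition number} of $\F$. We call $\F$
{\em $\kappa$-stable} if $U\le1$ and $L\ge1/\kappa$. Every frame with condition number
at most $\kappa$ is $\kappa$-stable after scaling, and we always use this normalization.

\medskip
\noindent
{\bf The Fast Reconstruction Problem.}~~{\em For which $\kappa$ is there a fast
algorithm that recovers every signal from its intensities in every $\kappa$-stable
frame?}
\medskip

The known recovery guarantees rest on more than stability. They fall roughly into three
groups: (A) convex relaxations, (B) non-convex iterations, and (C) methods for specially
built frames.

The first group begins with {\em PhaseLift} \cite{CSV,CL}, which looks for a positive
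semidefinite $X$ of least trace with the observed value of $\MM(X)$. It succeeds for
Gaussian frames with $N=O(d)$. For a fixed signal it also succeeds with $O(\log d)$
random coded diffraction patterns \cite{HL,CJWX}. The proofs build a dual certificate
from the randomness of the frame, or assume a restricted isometry property on matrices
of higher rank \cite{CCG}. Stability, in contrast, concerns only pairs of vectors.

The second group includes Wirtinger flow \cite{CLS} and the landscape analysis of
\cite{SQW}. Stability is known to give {\em local} convergence of suitable nonsmooth
methods \cite{DR,DDMP}. The starting point, however, comes from a spectral method whose
analysis again uses a random model.

The third group uses frames with about $d^2$ vectors \cite{BBCE}, or frames designed
together with the decoder \cite{ABFM,Kech}. Some hypothesis on the frame is
unavoidable, since real phase retrieval with $N=d+1$ is NP-hard \cite{FMNW}.

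Our starting point is the paper of Cai, Liu and Wang \cite{CLW}, whose aim was a fast
method for general frames. They split the unknown into two vectors and minimize
$\|\MM(xy^*)-b\|^2+\lambda\|x-y\|^2$ by alternating gradient descent. They prove
convergence to a critical point for every frame. They also prove that, under a
stability condition, every pair with a small objective value is close to the signal.
This leaves open whether stability helps to {\em find} such a pair.

We solve the Fast Reconstruction Problem, apart from one critical value of $\kappa$,
when cost is the number of {\em products} $v\mapsto F^*v$ and $w\mapsto Fw$. An
iteration of Wirtinger flow, of the algorithm of \cite{CLW}, or of the power method
costs a bounded number of products. Let $g$ be a standard Gaussian variable in $\H$,
normalized by $\E|g|^2=1$, and put
\begin{equation}\label{1.3}
  \gamma=\E|g|=\begin{cases}\sqrt{2/\pi},&\H=\R,\\ \sqrt\pi/2,&\H=\C,\end{cases}
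  \qquad
  \kappa_*=\frac1{\sqrt{1-\gamma}}\approx
  \begin{cases}2.224,&\H=\R,\\ 2.965,&\H=\C.\end{cases}
\end{equation}
Xia, Xu and Xu \cite{XXX} showed that every frame has condition number at least
$(1-\gamma^2)^{-1/2}$, which is about $1.659$ for $\R$ and $2.159$ for $\C$. They also
showed that Gaussian frames approach this value as $N/d\to\infty$.

\begin{theo}\label{theo-main}
Fix $\kappa\ge1$.
\begin{itemize}
\item[\rm (A)] Let $\kappa<\kappa_*$. For every $\kappa$-stable frame and every $x$,
the only $X\succeq0$ with $\MM(X)=\MM(xx^*)$ is $xx^*$. Given $\MM(xx^*)$ and
$\ep\in(0,1)$, a randomized algorithm finds $z$ with $\dist(z,x)\le\ep\|x\|$, with
probability at least $0.97$, using $O_\kappa(\log^2d+\log(1/\ep))$ products.
\item[\rm (B)] Let $\kappa>\kappa_*$. There are $\alpha,c>0$ such that the following
holds for all large $d$. The uniqueness in {\rm (A)} fails for some $\kappa$-stable
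frame of $\alpha d$ vectors. Furthermore, every randomized algorithm that accesses the
frame only through at most $cd$ products has, for some such frame and some signal, relative
error at least $1/2$ on exact data with probability at least $1-e^{-cd}$.
\end{itemize}
\end{theo}

Since $d$ products reveal all of $F$, the worst-case number of products jumps at
$\kappa_*$ from polylogarithmic to $\Theta(d)$. Part (A) follows from Theorems
\ref{theo-cone} and \ref{theo-alg}, which also allow noise. Part (B) follows from
Theorem \ref{theo-lower}. We show in addition that, below $\kappa_*$, a least squares
problem with a bounded number of columns has no spurious local minima.

The closest analogues are the sharp restricted isometry constants for nuclear norm
minimization \cite{CZ} and for non-convex matrix sensing \cite{ZSL}. Each of these is
sharp for one method, whereas $\kappa_*$ is sharp for all methods based on products. We
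know of no earlier global recovery guarantee for phase retrieval that assumes only a
bound on the condition number.

We make no claim at $\kappa=\kappa_*$. Part (B) concerns the worst frame in the class,
and a particular frame with a larger condition number may well be easy. The algorithm
in (A) differs from that of \cite{CLW}, and its constants are not optimized.

\section{Convex Relaxation below the Threshold}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the
nuclear norm. Let $\beta=\dim_\R\H$. Standard Gaussian vectors and matrices have
independent entries distributed as $g$. The adjoint of $\MM$ on Hermitian matrices is
$\MM^*(s)=F\diag(s)F^*$, $s\in\R^N$. If $\|F\|\le1$, then
$-\|s\|_\infty I\preceq\MM^*(s)\preceq\|s\|_\infty I$. This and duality give, for
Hermitian $X$,
\begin{equation}\label{2.1}
   \|\MM^*(s)\|\le\|s\|_\infty,\qquad \|\MM(X)\|_1\le\|X\|_* .
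\end{equation}
The matrix $zz^*-xx^*$ has at most one eigenvalue of each sign. Computing its trace and
Frobenius norm gives
\begin{equation}\label{2.2}
   \|zz^*-xx^*\|_*=\|z-x\|\,\|z+x\|\ge\dist(z,x)\|x\|\qquad\mbox{if }x^*z\ge0 .
\end{equation}
We begin with two elementary facts. The reduction to orthogonal pairs is due to
\cite{AAFG}.

\begin{lem}\label{lem-basic}
\begin{itemize}
\item[\rm (A)] The constant $L$ is unchanged if \eqref{1.2} is required only for
orthogonal pairs. A perturbation of $F$ of norm $\delta$ changes $U$ by at most
$\delta$ and $L$ by at most $\sqrt2\,\delta$.
\item[\rm (B)] If $\F$ is $\kappa$-stable, then $FF^*\succeq\kappa^{-2}I$ and
$\|\MM(zz^*-xx^*)\|_1\ge\kappa^{-2}\|zz^*-xx^*\|_*$ for all $x,z$.
\end{itemize}
\end{lem}

\begin{proof}
(A) Assume $x^*y\ge0$ and $x\ne y$. Put $p=(x+y)/2$, $h=(x-y)/2$ and
$s=\|h\|/\|p\|\le1$. The vectors $sp\pm h$ are orthogonal, and their distance is
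$\dist(x,y)$. For scalars $a,c$, not both zero,
$$
   \bigl||sa+c|-|sa-c|\bigr|=\frac{4|\Re(\bar ac)|}{|a+c/s|+|a-c/s|}.
$$
The denominator is an even convex function of $1/s$, so the quotient is nondecreasing
in $s>0$. Thus passing from $x,y$ to $sp\pm h$ does not increase the middle term of
\eqref{1.2}. For an orthogonal pair $u,v$, a perturbation changes that term by at most
$\delta(\|u\|+\|v\|)\le\sqrt2\,\delta\dist(u,v)$. The claim on $U=\|F\|$ is clear.

(B) For the first claim take $y=0$ in \eqref{1.2}. For the second write
$zz^*-xx^*=vv^*-uu^*$ with $u\perp v$, and use $|p^2-q^2|\ge(p-q)^2$ for $p,q\ge0$.
\end{proof}

The next theorem extends (B) from $zz^*$ to all positive semidefinite matrices. For
$1\le\kappa<\kappa_*$ put
\begin{equation}\label{2.3}
   \theta=\frac1\gamma\Bigl(\frac1{\kappa^2}-\frac1{\kappa_*^2}\Bigr)\in(0,1].
\end{equation}
The proof combines two known devices. One is that $X-xx^*$ has at most one negative
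eigenvalue, see e.g.\ \cite{Kech}. The other is Gaussian rounding, as in the $\pi/2$
theorem \cite{Nes}, its complex version \cite{SZY}, and PhaseCut \cite{WAM}. The point
is to round only the positive part of $X-xx^*$, and to compare the result with the
negative eigenvector rather than with $x$.

\begin{theo}\label{theo-cone}
Let $\F$ be $\kappa$-stable with $\kappa<\kappa_*$, and let $x\in\H^d$.
\begin{itemize}
\item[\rm (A)] Every $X\succeq0$ satisfies
\begin{equation}\label{2.4}
   \|\MM(X)-\MM(xx^*)\|_1\ge\theta\,\|X-xx^*\|_* .
\end{equation}
\item[\rm (B)] For any $b\in\R^N$, every minimizer $\hat X$ of $\|\MM(X)-b\|_1$ over
$X\succeq0$ satisfies $\|\hat X-xx^*\|_*\le2\theta^{-1}\|b-\MM(xx^*)\|_1$.
\end{itemize}
\end{theo}

\begin{proof}
The form $H=X-xx^*$ is nonnegative on $x^\perp$, so it has at most one negative
eigenvalue. Hence
$$
   H=Z-uu^*,\qquad Z\succeq0,\qquad Zu=0,\qquad \|H\|_*=\tr Z+\|u\|^2,
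$$
where $u$ may be zero. Let $v$ be $Z^{1/2}$ times a standard Gaussian vector. Then
$v\perp u$, and so $\E\dist(u,v)^2=\|H\|_*$.

Put $p_n=(f_n^*Zf_n)^{1/2}$ and $q_n=|f_n^*u|$. The variable $f_n^*v$ has the law of
$p_ng$. Therefore
$$
  \E\bigl(|f_n^*v|-q_n\bigr)^2=p_n^2+q_n^2-2\gamma p_nq_n
   =(1-\gamma)(p_n^2+q_n^2)+\gamma(p_n-q_n)^2 .
$$
By \eqref{2.1}, $\sum_n(p_n^2+q_n^2)\le\|H\|_*$. Also
$(p_n-q_n)^2\le|p_n^2-q_n^2|=|f_n^*Hf_n|$. Apply stability to the pair $u,v$ and take
expectations:
$$
  \kappa^{-2}\|H\|_*\le\E\bigl\||F^*v|-|F^*u|\bigr\|^2
  \le(1-\gamma)\|H\|_*+\gamma\|\MM(H)\|_1 .
$$
This is \eqref{2.4}. Part (B) follows by the triangle inequality.
\end{proof}

The same threshold guarantees a benign non-convex problem. The second order computation
below follows McRae's analysis of the amplitude loss \cite{McR}. The new input is
\eqref{2.4}.

\begin{theo}\label{theo-land}
Let $\F$ be $\kappa$-stable with $\kappa<\kappa_*$, let $x\ne0$, and let
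$\beta r>1+4/\theta^2$. Then every local minimizer $V\in\H^{d\times r}$ of
$$
   E(V)=\sum_{n=1}^N\bigl(\|V^*f_n\|-|f_n^*x|\bigr)^2
$$
satisfies $VV^*=xx^*$.
\end{theo}

\begin{proof}
Assume $\|x\|=1$, and put $p_n=\|V^*f_n\|$, $q_n=|f_n^*x|$ and $H=VV^*-xx^*$. The
function $E$ is a quadratic minus the convex function $2\sum_nq_n\|V^*f_n\|$. If
$p_n=0<q_n$ for some $n$, choose $D$ with $D^*f_n\neq0$. Then for small $t>0$
$$
  E(V+tD)+E(V-tD)-2E(V)\le O(t^2)-4tq_n\|D^*f_n\|<0,
$$
which is impossible. So $E$ is smooth near $V$.

Put $\rho_n=q_n/p_n$ if $q_n>0$ and $\rho_n=0$ otherwise, and let $S=\MM^*(1-\rho)$.
The optimality conditions are $SV=0$ and, for all $D\in\H^{d\times r}$,
$$
   \tr(D^*SD)+\sum_{n:\,q_n>0}\frac{\rho_n}{p_n^2}\bigl(\Re f_n^*DV^*f_n\bigr)^2\ge0 .
$$
Let $h$ be the component of $x$ orthogonal to the range of $V$. Sum the last inequality
over $D=he^*$, where $e$ runs through an orthonormal basis of $\H^r$ over $\R$. The
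result is $\beta r\,h^*Sh+\sum_n\rho_n|f_n^*h|^2\ge0$. The sum here equals
$\|F^*h\|^2-h^*Sh$, so $-(\beta r-1)h^*Sh\le\|h\|^2$. Since $SV=0$,
$$
  -h^*Sh=-x^*Sx=\tr(SH)=\sum_n(1+\rho_n)(p_n-q_n)^2\ge E(V).
$$
Next, $\tr(SVV^*)=0$ says that $\|p\|^2=\sum_np_nq_n$. Hence $\|p\|\le\|q\|\le1$ and
$\|\MM(H)\|_1\le2E(V)^{1/2}$. The component of $Hx$ orthogonal to the range of $V$ is
$-h$. So \eqref{2.4} gives $\|h\|\le\|H\|_*\le2E(V)^{1/2}/\theta$. Altogether
$(\beta r-1)E(V)\le4E(V)/\theta^2$. Thus $E(V)=0$, and $H=0$.
\end{proof}

The class of frames below the threshold is large. By \cite{XXX} it contains Gaussian
frames with high probability when $N/d$ is a large constant. By Lemma
\ref{lem-basic}(A), such a frame stays in the class after an arbitrary perturbation of
norm $0.07\|F\|$. A few exact moments also suffice. Recall that unit vectors in $\C^d$
form a {\em projective $3$-design} if every homogeneous polynomial of bidegree $(3,3)$
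has the same average over them as over the sphere.

\begin{prop}
Every projective $3$-design in $\C^d$ has condition number at most $\sqrt8<\kappa_*$.
\end{prop}

\begin{proof}
The frame is tight, with $U^2=N/d$. For orthonormal $u,v$ and a uniform index $n$, put
$s=d|f_n^*u|^2$ and $t=d|f_n^*v|^2$. The moments of the sphere give $\E s=\E t=1$ and
$$
  \E(s-t)^2=\frac{2d}{d+1},\qquad \E(s-t)^2(s+t)=\frac{8d^2}{(d+1)(d+2)} .
$$
By Cauchy--Schwarz, $(\E(s-t)^2)^2\le2\,\E(\sqrt s-\sqrt t)^2\;\E(s-t)^2(s+t)$. Hence
$\E(\sqrt s-\sqrt t)^2\ge1/4$, that is, $\E\sqrt{st}\le7/8$. Now Lemma
\ref{lem-basic}(A) gives $L^2\ge U^2/8$.
\end{proof}

\section{Fast Reconstruction Algorithm}

We now turn \eqref{2.4} into an algorithm that never forms a $d\times d$ matrix. It is
described in Section \ref{sec-alg} and analyzed in Section \ref{sec-conv}.

\subsection{A two-stage algorithm}\label{sec-alg}

The first stage solves the convex problem of Theorem \ref{theo-cone}(B) to constant
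accuracy. It is the matrix multiplicative weights method with a Gaussian sketch, in the
manner of Arora and Kale \cite{AK}. The second stage is the subgradient method with
geometrically decreasing steps, as studied in \cite{DDMP}.

\medskip
\noindent{\bf Algorithm 1 (Initialization).} The input is $b\in\R^N$ and
$\kappa<\kappa_*$.
\begin{enumerate}
\item Set $B=\|b\|_1$, $\eta=10^{-5}\theta$, $T=\lceil(3+\log d)/\eta^2\rceil$,
$r=\lceil2/\eta^2\rceil$ and $D=\lceil4\eta T+\log(3/\eta)\rceil$. Let $P_D$ be the
Taylor polynomial of $\exp$ of degree $D$, and let $w_0=0\in\R^N$.
\item For $t=0,\dots,T-1$, draw an independent standard Gaussian
$G_t\in\H^{d\times r}$ and set
$$
  V_t=\sqrt{\frac B{dr}}\;P_D\bigl(\tfrac12\MM^*(w_t)\bigr)G_t,\qquad
  e_t=b-\MM(V_tV_t^*),\qquad w_{t+1}=w_t+\eta\sign(e_t).
$$
\item Choose the $t$ with the smallest $\|e_t\|_1$. Output $z_0$ such that $z_0z_0^*$
is a best rank one approximation of $V_tV_t^*$.
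\end{enumerate}

\noindent{\bf Algorithm 2 (Refinement).} For $k=0,1,2,\dots$ set
$$
   z_{k+1}=z_k+\tau_k\,\MM^*\bigl(\sign(b-\MM(z_kz_k^*))\bigr)z_k,
   \qquad \tau_k=\frac{0.999^k}{250}.
$$

Algorithm 1 uses $Tr(2D+1)=O(\theta^{-5}\log^2d)$ products, and each step of
Algorithm~2 uses two. The remaining work is $O(N)$ operations per product and one
$r\times r$ eigenvalue problem.

\subsection{Convergence}\label{sec-conv}

Throughout this subsection $\F$ is $\kappa$-stable with $\kappa<\kappa_*$, $x\ne0$, and
\begin{equation}\label{3.1}
   \|b-\MM(xx^*)\|_1\le\nu\|x\|^2,\qquad 0\le\nu\le\theta/2000 .
\end{equation}
Both algorithms commute with scaling, so in the proofs we assume $\|x\|=1$. Since
$\kappa<3$, Lemma \ref{lem-basic}(B) holds with the constant $1/9$. In particular
$0.1\le B\le1.01$.

\begin{lem}\label{lem-init}
With probability at least $39/40$, Algorithm 1 returns $z_0$ with
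$\dist(z_0,x)\le\|x\|/10$.
\end{lem}

\begin{proof}
Let $S_t=\MM^*(w_t)$, $Y_t=\MM^*(\sign e_t)$ and $X_t=(B/d)\exp(S_t)$. Then
$\|Y_t\|\le1$ and $\|S_t/2\|\le a:=\eta T/2$. Write $\E_t$ for expectation over $G_t$.

We first bound the sketching error $\Delta_t=\|\MM(V_tV_t^*)-\MM(X_t)\|_1$. Since
$D\ge8a+\log(3/\eta)$, we have for $|s|\le a$
$$
   |P_D(s)e^{-s}-1|\le e^{2a}\frac{a^{D+1}}{(D+1)!}\le e^{2a-D}\le\eta/3 .
$$
So $\E_tV_tV_t^*$ lies between $(1-\eta)X_t$ and $(1+\eta)X_t$. Each entry of
$\MM(V_tV_t^*)$ is its mean times an average of $r$ independent copies of $|g|^2$. This
average has variance at most $2/r\le\eta^2$. By \eqref{2.1},
\begin{equation}\label{3.2}
   \E_t\Delta_t\le3\eta\tr X_t .
\end{equation}
Moreover $\tr X_t\le9\|\MM(X_t)\|_1\le9(B+\|e_t\|_1+\Delta_t)$. With \eqref{3.2} this
yields
\begin{equation}\label{3.3}
   \tr X_t\le10\bigl(B+\E_t\|e_t\|_1\bigr).
\end{equation}

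Consider the potential $\Phi_t=\tr X_t-x^*(\log X_t)x$. It is nonnegative, and
$\Phi_0=B+\log(d/B)\le3+\log d$. The Golden--Thompson inequality states that
$\tr e^{S+Y}\le\tr(e^Se^Y)$ for Hermitian $S,Y$. Together with
$e^{\eta Y_t}\preceq(1+\eta^2)I+\eta Y_t$, it gives
$$
   \Phi_{t+1}-\Phi_t\le-\eta\tr\bigl(Y_t(xx^*-X_t)\bigr)+\eta^2\tr X_t .
$$
The first trace is the inner product of $\sign e_t$ with $\MM(xx^*)-\MM(X_t)$. It is
therefore at least $\|e_t\|_1-\nu-\Delta_t$. By \eqref{3.2} and \eqref{3.3},
$$
   \E_t\Phi_{t+1}-\Phi_t\le-\eta\bigl((1-40\eta)\E_t\|e_t\|_1-\nu-41\eta\bigr).
$$
Sum over $t$ and use $\Phi_0\le\eta^2T$. We obtain
$$
   \E\min_t\|e_t\|_1\le\frac{42\eta+\nu}{1-40\eta}\le\frac\theta{1000}.
$$
By Markov's inequality, the chosen $t$ has $\|e_t\|_1\le\theta/25$ with probability at
least $39/40$. In that case \eqref{2.4} gives $\|V_tV_t^*-xx^*\|_*\le1/20$. The matrix
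$z_0z_0^*$ is a best rank one approximation in the nuclear norm too, so
$\|z_0z_0^*-xx^*\|_*\le1/10$. Now apply \eqref{2.2}.
\end{proof}

\begin{theo}\label{theo-alg}
Let $\F$ be $\kappa$-stable with $\kappa<\kappa_*$, and assume \eqref{3.1}. With
probability at least $39/40$,
$$
   \dist(z_k,x)\le\max\Bigl\{\frac{0.999^k}{10},\,200\nu\Bigr\}\|x\|
   \qquad\mbox{for all }k\ge0 .
$$
Thus relative error $\max\{\ep,200\nu\}$ is reached with
$O(\theta^{-5}\log^2d+\log(1/\ep))$ products.
\end{theo}

\begin{proof}
Lemma \ref{lem-init} gives the case $k=0$, and we proceed by induction. Put
$R_k=0.999^k/10$ and $R=\max\{R_k,200\nu\}\le1/10$. Write $z=z_k$ and
$\tau=\tau_k=R_k/25$. Choose the phase of $x$ so that $x^*z\ge0$. Let $h=z-x$ and
$e=\|h\|\le R$, and let $Y=\MM^*(\sign(b-\MM(zz^*)))$.

By \eqref{3.1}, Lemma \ref{lem-basic}(B) and \eqref{2.2},
$$
   \tr\bigl(Y(zz^*-xx^*)\bigr)\le-\|\MM(zz^*-xx^*)\|_1+2\nu\le-\tfrac19e(2-e)+2\nu .
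$$
Since $hz^*+zh^*=zz^*-xx^*+hh^*$ and $e\le1/10$, it follows that
$$
   2\Re h^*Yz\le-\tfrac19e(2-e)+2\nu+e^2\le-\tfrac19e+2\nu .
$$
Also $\|Yz\|\le1.1$. Hence
$\|z_{k+1}-x\|^2\le e^2-\tau e/9+2\tau\nu+1.21\tau^2$. On $0\le e\le R$ the right side
is largest at $e=R$. Using $\nu\le R/200$ and $\tau\le R/25$, we get
$$
   \|z_{k+1}-x\|^2\le R^2-\frac{\tau R}{20}\le\Bigl(R-\frac{R_k}{1000}\Bigr)^2 .
$$
Finally, $R-R_k/1000\le\max\{R_{k+1},200\nu\}$.
\end{proof}

Running Algorithm 1 independently $j$ times and keeping the smallest residual lowers
the failure probability to $40^{-j}$. For exact data, the pairs $(z_k,z_k)$ drive the
objective of \cite{CLW} to its global minimum at a linear rate.

\section{Sharpness of the Threshold}

Section \ref{sec-frames} constructs frames whose condition number is at most slightly above
$\kappa_*$. Section \ref{sec-lower} shows that they defeat PhaseLift and every
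algorithm that uses few products.

\subsection{Frames with a flat signal}\label{sec-frames}

Let $x\ne0$. Let $\xi\in\H^N$ have independent entries uniform on
$\{c\in\H:|c|=1\}$, and let $G\in\H^{N\times d}$ be an independent standard Gaussian
matrix. Put
\begin{equation}\label{4.1}
   A=\frac{\xi x^*}{\|x\|^2}+G\Bigl(I-\frac{xx^*}{\|x\|^2}\Bigr).
\end{equation}
Thus $A$ is a standard Gaussian matrix conditioned on $Ax=\xi$, and all entries of
$|Ax|$ equal one. For $\H=\R$ this is the well-studied model of a Boolean vector
planted in a random subspace \cite{GJJPR,MW,ZSWB}. To bound its condition number we
need a sharp moment inequality, proved in Appendix \ref{app}.

\begin{lem}\label{lem-quad}
Let $P$ be an $\H$-valued polynomial of degree at most two in finitely many independent
real standard Gaussian variables. If $\E P=0$, then $\E|P|\le\gamma\,(\E|P|^2)^{1/2}$.
\end{lem}

\begin{lem}\label{lem-cond}
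For every $\delta>0$ there is $\alpha_0$ with the following property. If $\|x\|=1$ and
$N\ge\alpha_0d$, then with probability at least $1-e^{-d}$ the frame with
$F^*=A/\sqrt N$ has $U\le1+\delta$ and $L\ge\kappa_*^{-1}-\delta$.
\end{lem}

\begin{proof}
Let $a^*$ be the first row of $A$, let $u,v$ be orthonormal, and put
$P=(a^*u)\overline{(a^*v)}$. If $\xi_1$ were replaced by a standard Gaussian variable,
the two factors would be independent standard Gaussians. The moments of $\xi_1$ up to
order three are those of $g$, and $|\xi_1|^4=1$. Hence $\E P=0$ and
$$
   \E|P|^2=1-(\E|g|^4-1)\,|x^*u|^2|x^*v|^2\le1 .
$$
Multiplying the row by $\bar\xi_1$ changes neither $P$ nor the law of the Gaussian part
of the row. So $P$ has the law of a quadratic polynomial in Gaussian variables. Lemma
\ref{lem-quad} gives
\begin{equation}\label{4.2}
   \E|a^*u||a^*v|\le\gamma\qquad\mbox{for orthonormal }u,v .
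\end{equation}

Now let $u,v$ be arbitrary unit vectors and let $t>0$ be small. The variable
$|a^*u||a^*v|$ is subexponential with an absolute constant. By Bernstein's inequality,
its average over the $N$ rows is within $t$ of its mean, except with probability
$2\exp(-c_0t^2N)$, where $c_0>0$ is absolute. Take a union bound over all pairs from a
$t$-net of the sphere with at most $(3/t)^{\beta d}$ points. The total failure
probability is at most $e^{-d}$ once $N/d$ is large enough.

The pairs with $u=v$ give $\|A\|^2\le(1+O(t))N$. This bound extends the estimate from
the net to all unit pairs, with error $O(t)$. By \eqref{4.2}, all orthogonal $u,v$ then
satisfy
$$
   \frac1N\bigl\||Au|-|Av|\bigr\|^2\ge(1-\gamma-O(t))(\|u\|^2+\|v\|^2).
$$
Apply Lemma \ref{lem-basic}(A) and choose $t$ small in terms of $\delta$.
\end{proof}

\subsection{A lower bound for all algorithms based on products}\label{sec-lower}

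An {\em algorithm with $T$ products} receives $d$, $N$, $\kappa$ and $b$. It then makes
at most $T$ requests, each for a vector $F^*v$ or $Fw$, and outputs $\hat x\in\H^d$.
The requests and the output are arbitrary measurable functions of the input, the
earlier answers and a random seed. The answers are exact, and all other computation is
free.

\begin{theo}\label{theo-lower}
Let $\kappa>\kappa_*$. There is $\alpha_0$ such that, for every integer
$\alpha\ge\alpha_0$ and every $\ep>0$, there is $c>0$ for which the following statements
hold when $d$ is large and $N=\alpha d$.
\begin{itemize}
\item[\rm (A)] There are a $\kappa$-stable frame of $N$ vectors, a unit vector $x$ and
a matrix $X\succeq0$ with $\MM(X)=\MM(xx^*)$, $\tr X=1$ and $Xx=0$.
\item[\rm (B)] For every algorithm with at most $cd$ products, there are a $\kappa$-stable frame
of $N$ vectors and a signal $x\ne0$ such that, on the input $b=\MM(xx^*)$,
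$$
   |\hat x^*x|\le\ep\|\hat x\|\|x\|\qquad\mbox{with probability at least }1-e^{-cd}.
$$
\end{itemize}
\end{theo}

Bounding the overlap of adaptive queries with a planted vector by a change of measure
is an idea from the work of Simchowitz, El Alaoui and Recht on principal components
\cite{SER}. For a fixed number of first order iterations with Gaussian frames, see
\cite{CMW}. Here the likelihood ratio is singular because the data are exact, and we
must control a linear number of queries.

Fix $\delta\in(0,1/20)$ with $(1+2\delta)/(\kappa_*^{-1}-3\delta)\le\kappa$, and take
$\alpha_0\ge1$ from Lemma \ref{lem-cond}. By Lemma \ref{lem-basic}(A), any frame matrix
within $\delta$ of one satisfying the bounds of Lemma \ref{lem-cond} becomes
$\kappa$-stable when divided by $1+2\delta$.

\begin{proof}[Proof of Theorem \ref{theo-lower}(A)]
Let $x$ be the first coordinate vector in \eqref{4.1}. Rescale the last $d-1$ entries
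of each row so that their squared norm is $d-1$. With probability tending to one, all
$N$ scale factors are $1+o(1)$, and $A/\sqrt N$ changes by $o(1)$ in norm. The new
frame, divided by $1+2\delta$, is $\kappa$-stable. It gives the same measurements on
$xx^*$ and on $X=(I-xx^*)/(d-1)$.
\end{proof}

For part (B) we use a random instance. Let $\sqrt d\,x$ be a standard Gaussian vector,
independent of $\xi$ and $G$, and let $p_0$ be the density of $x$. Define $A$ by
\eqref{4.1}, and let $F^*=A/((1+2\delta)\sqrt N)$. The input $b$ is then a fixed
constant vector. We fix the seed, so that the algorithm is deterministic.

We put the algorithm in a normal form. At every moment it knows $AV$ and $R=W^*A$,
where $V\in\H^{d\times k}$ and $W\in\H^{N\times l}$ have orthonormal columns. Initially
$k=l=0$. It proceeds in {\em rounds} of two kinds.
\begin{itemize}
\item In a {\em right round} it chooses a unit vector $v\perp V$, observes $Av$, and
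appends $v$ to $V$.
\item In a {\em left round} it chooses a unit vector $w\perp W$, observes
$y=(I-VV^*)A^*w$, and appends $w$ to $W$. It then observes $Av$ for $v=y/\|y\|$ and
appends $v$ to $V$.
\end{itemize}
An algorithm with $T-1$ products can be simulated in $T$ rounds, with $\hat x$ in the
range of the final $V$. We assume $T<d/3$. Between rounds we have $R=RVV^*$.

Let $\T$ be the transcript of the answers so far. Write $\E_0$ for expectation when the
same algorithm is run on a standard Gaussian matrix $A$. Given $\T$ and $x$, put
$$
  m=AVV^*x,\qquad x_\perp=x-VV^*x,\qquad \sigma=\|x_\perp\|,\qquad \Pi=I-WW^* .
$$
Each answer is a linear function of $A$ chosen from the earlier answers. So under
$\E_0$, given $\T$, the unseen block $\Pi A(I-VV^*)$ is a standard Gaussian map from
$V^\perp$ to $W^\perp$. In the planted model, given $\T$, $x$ and $\xi$, it is the same
map conditioned to send $x_\perp$ to $\Pi(\xi-m)$. In both models $y\ne0$ almost
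surely. Finally, let
$$
  \varphi_{j,\sigma}(u)=\Bigl(\frac\beta{2\pi\sigma^2}\Bigr)^{\beta j/2}
  \exp\Bigl(-\frac{\beta\|u\|^2}{2\sigma^2}\Bigr)
$$
be the Gaussian density on a space of dimension $j$ over $\H$.

\begin{lem}\label{lem-bayes}
At every moment, for every $\xi$ and every measurable $\Psi\ge0$,
\begin{equation}\label{4.3}
  \E[\Psi(\T,x)\mid\xi]=\E_0\int_{\{Rx=W^*\xi\}}\Psi(\T,x)\,p_0(x)\,
  \frac{\varphi_{N-l,\sigma}(\Pi(\xi-m))}{\varphi_{N,\|x\|}(\xi)}\,
  \frac{dx}{\det(RR^*)^{\beta/2}},
\end{equation}
where $dx$ is Lebesgue measure on the indicated affine subspace.
\end{lem}

\begin{proof}
The formula is trivial for $k=l=0$. We check that each observation preserves it.

Suppose $Av$ is observed. The new information is $\Pi Av$. For almost every $x$ in the
affine subspace, $x_\perp$ and $v$ are linearly independent. For such $x$, under $\E_0$
and given $\T$, the pair $(\Pi Av,\Pi Ax)$ has a Gaussian density. The factor
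$\varphi_{N-l,\sigma}(\Pi(\xi-m))$ is the density of $\Pi Ax$ at $\Pi\xi$. The planted
law of $\Pi Av$ is its conditional law given $\Pi Ax=\Pi\xi$. By Bayes' rule, the
product of these two equals the unconditioned law of $\Pi Av$ times the density of
$\Pi Ax$ at $\Pi\xi$ given $\Pi Av$. The last density is the new factor in \eqref{4.3}.

Suppose $y$ is observed, at the start of a left round. Under $\E_0$ it is standard
Gaussian on $V^\perp$. In the planted model it is conditioned on the scalar equation
$$
   \chi(x,y):=y^*x-w^*(\xi-m)=0 .
$$
So its planted law is its unconditioned law times
$\delta_0(\chi)/\varphi_{1,\sigma}(w^*(\xi-m))$. Here $\delta_0(\chi)$ denotes surface
measure on $\{\chi=0\}$ divided by the Jacobian of $\chi$. The denominator
$\varphi_{1,\sigma}$ cancels the $w$-coordinate of the Gaussian factor in \eqref{4.3}.

The function $\chi$ is affine in $y$ and in $x$. As a function of $y$ it is onto $\H$
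unless $x_\perp=0$. As a function of $x$ on the affine subspace it is onto unless
$y=0$, because $V^\perp\subset\ker R$. Both exceptional sets have real codimension
$\beta(d-k)>\beta$, so they are null in $\{\chi=0\}$. By the coarea formula we may
therefore integrate $\delta_0(\chi)$ first in $x$ instead of first in $y$. For fixed
$y$ we have $\chi=w^*Ax-w^*\xi$. Thus $\delta_0(\chi)$ appends the row $w^*A$ to the
system $Rx=W^*\xi$. It also divides by the $\beta$-th power of the distance from this
row to the span of the earlier rows, which produces the new determinant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo-lower}(B)]
It suffices to prove the claim with $2\ep$ in place of $\ep$, for $\ep$ small in terms
of $\alpha$ and $\delta$. Put
$$
   \rho=\ep^4,\qquad T=\lfloor\rho^2d/13\rfloor .
$$
Below, $C_i$ and $c_i$ are positive absolute constants. We show that, outside an event
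of exponentially small probability, the frame is $\kappa$-stable, $\|x\|\ge1/2$, and
$\|V^*x\|\le\ep$ after $T$ rounds.

\medskip
\noindent{\em Step 1: A good event.}
Consider the event that $|\|x\|-1|\le\rho$, the frame is $\kappa$-stable, and
$\|y\|\ge\sqrt d/2$ in every left round. Its complement has exponentially small
probability. For the first condition this is Gaussian concentration. For the second,
replacing $x$ by $x/\|x\|$ changes $A/\sqrt N$ by at most $2\rho\le\delta$, so Lemma
\ref{lem-cond} applies. For the third, the component of $y$ orthogonal to $x_\perp$ is
conditionally standard Gaussian in dimension at least $d-T$.

Call a transcript {\em regular} if $\|AV\|\le2\sqrt N$ and $\|y\|\ge\sqrt d/2$ in all
its left rounds. On the good event all transcripts are regular. Each row of $R$ is at
distance at least the corresponding $\|y\|$ from the span of the earlier rows. So a
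regular transcript has
\begin{equation}\label{4.4}
   \det(RR^*)\ge(d/4)^l .
\end{equation}

\medskip
\noindent{\em Step 2: The first round with a large overlap.}
Consider the state at the start of a round. For a right round put $V'=[V,v]$ and $w=0$.
For a left round put $V'=V$, and let $w$ be the chosen vector. In both cases $V'$ and
$w$ are functions of $\T$. Let ${\mathcal B}$ be the set of pairs $(x,\xi)$ such that
$|\|x\|-1|\le\rho$, $\|V^*x\|\le\ep$, and
\begin{equation}\label{4.5}
   \|V'^*x\|\ge\ep/2\qquad\mbox{or}\qquad|w^*(\xi-m)|\ge\ep\sqrt d/4 .
\end{equation}
Suppose that the good event holds and that $\|V^*x\|$ first exceeds $\ep$ during this
round. We claim that $(x,\xi)\in{\mathcal B}$. This is clear for a right round. In a
left round, either $\|V^*x\|\ge\ep/2$ already, or $|v^*x|\ge\ep/2$. In the second case
$|w^*(\xi-m)|=|y^*x|\ge\ep\sqrt d/4$.

It remains to bound, for each round, the probability $p$ that $\T$ is regular and
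$(x,\xi)\in{\mathcal B}$.

\medskip
\noindent{\em Step 3: Removing the singularity.}
Fix a regular transcript at the start of a round, and put
$$
  \Lambda(x,\xi)=\frac{\varphi_{N,\sigma}(\xi-m)}{\varphi_{N,\|x\|}(\xi)},\qquad
  {\mathcal D}=\bigl\{x:\ |\|x\|-1|\le2\rho,\ \|V^*x\|\le2\ep\bigr\}.
$$
If $Rx=W^*\xi$, then $W^*(\xi-m)=0$, because $R=RVV^*$. So the quotient of densities in
\eqref{4.3} equals $(2\pi\sigma^2/\beta)^{\beta l/2}\Lambda$.

On ${\mathcal D}$ both $\sigma^2$ and $\|x\|^2$ lie in $[1/2,2]$. Also $\|\xi\|=\sqrt N$,
$\|AV\|\le2\sqrt N$ and $d\le N$. Hence the gradient of $\log(p_0\Lambda)$ in $x$ has
norm at most $C_1N$ on ${\mathcal D}$.

Translate $x$ by a vector of norm at most $\rho$ in the range of $R^*$, which is the
orthogonal complement of $\ker R$. For $(x,\xi)\in{\mathcal B}$ this changes
$p_0\Lambda$ by a factor of at most $e^{C_1N\rho}$. It moves $m$ by at most
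$2\rho\sqrt N\le\ep\sqrt d/8$. So the translated pair lies in
$$
  {\mathcal B}'=\bigl\{(x,\xi):\ x\in{\mathcal D},\ \mbox{and }\
  \|V'^*x\|\ge\ep/4\ \mbox{ or }\ |w^*(\xi-m)|\ge\ep\sqrt d/8\bigr\}.
$$
Average over these translations, of which there is no need if $l=0$. They fill a ball
of volume at least $(2\rho/\sqrt{\beta l})^{\beta l}$. By \eqref{4.4}, the normalizing
factors together are at most
$$
  \Bigl(\frac{4\pi}\beta\cdot\frac4d\cdot\frac{\beta l}{4\rho^2}\Bigr)^{\beta l/2}
  =\Bigl(\frac{4\pi l}{\rho^2d}\Bigr)^{\beta l/2}\le1 .
$$
Under $\E_0$ the law of $\T$ does not depend on $\xi$. Averaging \eqref{4.3} over $\xi$
therefore gives
\begin{equation}\label{4.6}
  p\le e^{C_1N\ep^4}\sup_{\T\ {\rm regular}}
  \int_{\H^d}p_0(x)\,\E_\xi\bigl[\Lambda\,{\mathbf 1}_{{\mathcal B}'}\bigr]\,dx .
\end{equation}

\medskip
\noindent{\em Step 4: The terms of order $\ep^2$ cancel.}
For $u\in\H^N$ we have $\E\exp(\beta\Re u^*\xi)\le\exp(\beta\|u\|^2/2)$. In each
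coordinate this is $\cosh t\le e^{t^2/2}$ for $\H=\R$, and
$\sum_jt^{2j}/(j!)^2\le e^{t^2}$ for $\H=\C$.

Let $x\in{\mathcal D}$, $s=\|x\|$ and $q=\|V^*x\|^2=s^2-\sigma^2$. Since $\|\xi\|^2=N$,
the function $\log\Lambda$ is affine in $\xi$. Given $h\in\H^N$, apply the last
inequality with $u=m/\sigma^2+h$:
\begin{align*}
  \frac2\beta\log\E_\xi\bigl[\Lambda e^{\beta\Re h^*(\xi-m)}\bigr]
  \le{}&N\log\Bigl(1+\frac q{\sigma^2}\Bigr)-\frac{Nq}{s^2\sigma^2}
   +\frac{1-\sigma^2}{\sigma^4}\|m\|^2\\
  &+2\,\frac{1-\sigma^2}{\sigma^2}\Re h^*m+\|h\|^2 .
\end{align*}
The first two terms sum to at most $Nq(s^2-1)/(s^2\sigma^2)=O(N\ep^6)$. Furthermore
$|1-\sigma^2|=O(\ep^2)$ and $\|m\|\le4\ep\sqrt N$. So the third term is $O(N\ep^4)$,
and the fourth is at most $\|h\|^2+O(N\ep^6)$. Thus
\begin{equation}\label{4.7}
   \E_\xi\bigl[\Lambda e^{\beta\Re h^*(\xi-m)}\bigr]
   \le\exp\bigl(C_2N\ep^4+\beta\|h\|^2\bigr).
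\end{equation}

\medskip
\noindent{\em Step 5: Conclusion.}
The matrix $V'$ has at most $T\le\ep^2d/64$ columns. So the set
$\{\|V'^*x\|\ge\ep/4\}$ has $p_0$-measure at most $e^{-c_1\ep^2d}$. By \eqref{4.7} with
$h=0$, it contributes at most $\exp(C_2N\ep^4-c_1\ep^2d)$ to the integral in
\eqref{4.6}.

On the rest of ${\mathcal B}'$ we have $\Re\bigl((\omega w)^*(\xi-m)\bigr)\ge
a:=\ep\sqrt d/12$ for some $\omega\in\{\pm1,\pm i\}\cap\H$. Use \eqref{4.7} with
$h=a\omega w/2$ and Markov's inequality. Each $\omega$ then contributes at most
$\exp(C_2N\ep^4-\beta a^2/4)$. Altogether
$$
   p\le5\exp\bigl(C_3\alpha\ep^4d-c_2\ep^2d\bigr)\le5\exp(-c_2\ep^2d/2),
$$
provided $\ep^2\le c_2/(2C_3\alpha)$.

Sum over the $T$ rounds and add the failure probability from Step 1. For a suitable
$c>0$ and all large $d$, we have $cd\le T-1$, and with probability at least $1-e^{-cd}$
the frame is $\kappa$-stable and
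$|\hat x^*x|\le\ep\|\hat x\|\le2\ep\|\hat x\|\|x\|$. This bound holds for every seed.
By Fubini's theorem, some $\kappa$-stable instance satisfies it with the probability
taken over the seed alone.
\end{proof}

Theorem \ref{theo-lower} does not exclude polynomial time algorithms that read all of
$F$. Indeed, lattice reduction solves the real model \eqref{4.1} from exact data
\cite{ZSWB}, although it tolerates only extremely small noise. The low-degree and
sum-of-squares bounds of \cite{MW,GJJPR} suggest that $\kappa_*$ is also the threshold
for noise-tolerant polynomial time algorithms. We do not prove this.

\appendix
\section{The first moment of a Gaussian quadratic}\label{app}

Here we prove Lemma \ref{lem-quad}. We write $\E|P|$ as a Fourier integral and move the
contour to the path of steepest descent, a classical device \cite{Dan}.

\medskip
\noindent{\em Case 1: $\H=\R$.}
After an orthogonal change of variables,
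$$
   P=\sum_j\bigl(\lambda_j(g_j^2-1)+c_jg_j\bigr).
$$
By adding a small independent Gaussian term and passing to the limit, we may assume
that $\lambda_j=0\ne c_j$ for some $j$. We normalize so that $\E P^2=1$.

Let $\mu$ be the sum over $j$ of the measure $|s|\,ds$ on the segment between $0$ and
$2\lambda_j$ and the point mass $c_j^2$ at $2\lambda_j$. Its total mass is
$\sum_j(2\lambda_j^2+c_j^2)=1$. Its support is a compact interval $J\ni0$, possibly a
point, and $\mu_0=\mu(\{0\})>0$. For imaginary $z$ we have $\E e^{zP}=e^{K(z)}$, where
$$
  K(z)=\sum_j\Bigl(-\lambda_jz-\frac12\log(1-2\lambda_jz)
  +\frac{c_j^2z^2}{2(1-2\lambda_jz)}\Bigr)
  =\frac{z^2}2\int\frac{d\mu(s)}{1-sz}.
$$
On the upper half-plane define the analytic functions
$$
   S(\zeta)=\int\frac{d\mu(s)}{\zeta-s},\qquad
   k(\zeta)=K(1/\zeta)=\frac{S(\zeta)}{2\zeta}.
$$
The formula $|u|=\frac2\pi\int_0^\infty(1-\cos tu)\,t^{-2}dt$ and the substitution
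$\zeta=i/t$ give
\begin{equation}\label{A.1}
   \E|P|=\frac2\pi\,\Im\int_0^{i\infty}\bigl(1-e^{k(\zeta)}\bigr)\,d\zeta .
\end{equation}

We construct a smooth curve $\zeta(y)$, $0<y<\infty$, in the upper half-plane on which
$k=-y^2/2$. The equation to be solved is
\begin{equation}\label{A.2}
   S(\zeta)+y^2\zeta=0 .
\end{equation}
Take imaginary parts in \eqref{A.2}, and then apply Cauchy--Schwarz to $S(\zeta)$. This
shows that every solution with $\Im\zeta>0$ satisfies
\begin{equation}\label{A.3}
   \int\frac{d\mu(s)}{|\zeta-s|^2}=y^2,\qquad |\zeta|=\frac{|S(\zeta)|}{y^2}\le\frac1y .
\end{equation}
With $\omega=y\zeta$, equation \eqref{A.2} reads
$\omega+\int(\omega-sy)^{-1}d\mu(s)=0$. At $y=0$ it has the simple root $\omega=i$. So
the curve exists for small $y$, and $\zeta(y)\sim i/y$ as $y\to0$.

At any solution, the $\zeta$-derivative of the left side of \eqref{A.2} is
$\int\bigl(|\zeta-s|^{-2}-(\zeta-s)^{-2}\bigr)d\mu(s)$, which has positive real part.
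By the implicit function theorem and \eqref{A.3}, the curve can be continued unless it
accumulates at a real point $\zeta_0$ at some finite $y>0$. This cannot happen. If
$\zeta_0\in J$, then $\int|\zeta_0-s|^{-2}d\mu(s)=\infty$, which contradicts
\eqref{A.3} by Fatou's lemma. If $\zeta_0\notin J$, then $S(\zeta_0)/\zeta_0>0$, which
contradicts \eqref{A.2}. Hence the curve exists for all $y>0$.

As $y\to\infty$ we have $\zeta(y)\to0$. The function $S(\zeta)-\mu_0/\zeta$ is bounded
near $0$ in the upper half-plane, because
$$
  \int_0^{2\lambda}\frac{s\,ds}{\zeta-s}=-2\lambda+\zeta\log\frac{\zeta}{\zeta-2\lambda}.
$$
So $k(\zeta)\sim\mu_0/(2\zeta^2)$ as $\zeta\to0$, and $\arg\zeta(y)\to\pi/2$ as $y\to\infty$.

Join the curve to the imaginary axis by circular arcs near $0$ and near $\infty$. On
the small arcs $\Re k<0$, so the integrand in \eqref{A.1} is bounded. On the large arcs
it is $O(|\zeta|^{-2})$. Both contributions vanish in the limit, and Cauchy's theorem
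moves the integral to the curve. Integrate by parts, noting that the boundary terms
vanish by \eqref{A.3}:
\begin{align*}
  \E|P|&=-\frac2\pi\int_0^\infty\bigl(1-e^{-y^2/2}\bigr)\,d\Im\zeta(y)
   =\frac2\pi\int_0^\infty y\,\Im\zeta(y)\,e^{-y^2/2}\,dy\\
   &\le\frac2\pi\int_0^\infty e^{-y^2/2}\,dy=\sqrt{\frac2\pi}.
\end{align*}

\medskip
\noindent{\em Case 2: $\H=\C$.}
Let $t$ be uniform on $[0,2\pi]$, and put $P_t=\Re(e^{it}P)$. Then
$|P|=\frac\pi2\E_t|P_t|$ and $\E_tP_t^2=|P|^2/2$. Apply Case 1 to each $P_t$ and use
Jensen's inequality:
$$
   \E|P|\le\frac\pi2\sqrt{\frac2\pi}\;\E_t\bigl(\E P_t^2\bigr)^{1/2}
   \le\frac{\sqrt\pi}2\bigl(\E|P|^2\bigr)^{1/2}.
$$
This completes the proof of Lemma \ref{lem-quad}. \qed

\end{document}
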